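# Positive definiteness of composite likelihood estimates in Gaussian graphical models with edge symmetry

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The composite likelihood of a Gaussian graphical model does not involve the determinant of the concentration matrix, so nothing forces the estimate of that matrix to be positive definite. We ask for which models the unpenalized estimate is nevertheless positive definite for every nonsingular sample covariance matrix. For RCON and RCOR models with one vertex class and an arbitrary edge colouring, this holds if and only if the span of the edge classes is built by series and parallel composition from three kinds of Jordan-type spaces. The same condition is sufficient for RCOR models with any vertex colouring. The underlying theorem also settles the question for the score matching estimator in every linear concentration model containing the identity. For models without symmetry constraints, the composite likelihood estimate has the property if and only if every connected component of the graph is complete or complete bipartite.

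## 1. INTRODUCTION

In a Gaussian graphical model, a random vector follows a $N_p(0,\Sigma)$ distribution, and the concentration matrix $\theta=\Sigma^{-1}$ vanishes at the missing edges of a graph. Højsgaard and Lauritzen (2008) added symmetry by colouring the vertices and edges. Vertices of one colour share a diagonal entry of $\theta$. Edges of one colour share an off-diagonal entry in an RCON model, and a partial correlation in an RCOR model.

Several methods avoid the matrix inversions needed for likelihood estimation. Besag (1975) proposed to maximize the product of the conditional densities of each variable given the rest. Rocha, Zhao and Yu (2008) and Khare, Oh and Rajaratnam (2015) developed penalized versions for sparse models. Gao and Massam (2012) extended this composite likelihood to RCON and RCOR models and gave coordinate descent algorithms. Roycraft and Rajaratnam (2023) studied the existence and uniqueness of pseudo-likelihood estimators.

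If such an estimate is not positive definite, the fitted conditional distributions belong to no joint normal distribution. Rocha, Zhao and Yu (2008) noted this possibility and examined it by simulation. The closest earlier result concerns the score matching estimator of Hyvärinen (2005). Forbes and Lauritzen (2015) proved that it equals the maximum likelihood estimator when the model is a Jordan algebra, and remarked that otherwise it may fail to be positive definite.

In this article, we ask which symmetry constraints rule out the failure for all nonsingular data. Jordan algebras turn out to be one of three building blocks, and the blocks can be nested by two operations. Our main theorem shows that, for one vertex class, there are no other examples.

The commutative case has classical antecedents. Ben-Tal and Teboulle (1990) and Hanke and Neumann (1993) studied the set of weighted least squares solutions as diagonal weights vary. Duffin (1965) showed that the directions of the currents in a network are independent of the resistances exactly for series–parallel networks. Brylawski (1971) characterized these networks by the beta invariant of Crapo (1967). Our main work is to pass from this setting to spaces of matrices that do not commute.

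Section 2.1 sets up the problem and Section 2.2 gives the classification. Sections 2.3 and 2.4 treat coloured and uncoloured models. Section 3 contains examples. The proof of necessity in the classification is in the Appendix.

## 2. METHOD

### 2.1 COMPOSITE LIKELIHOOD

Let $C$ be the sample covariance matrix of $n$ observations. We assume throughout that $C\succ0$. For a symmetric matrix $\theta$ with positive diagonal, put
$$\sigma=\operatorname{diag}(1/\theta_{jj}),\qquad R=\sigma^{1/2}\theta\sigma^{1/2},\qquad S=\sigma^{-1/2}C\sigma^{-1/2}.$$
The off-diagonal entries of $-R$ are the partial correlations. The negative composite log-likelihood of Gao and Massam (2012) satisfies
$$\frac2n\ell_c(\theta)=\sum_{j=1}^p\Big\{-\log\theta_{jj}+\frac{(\theta C\theta)_{jj}}{\theta_{jj}}\Big\}=\log\det\sigma+\operatorname{tr}(SR^2).\tag{1}$$
It is minimized under the zero and symmetry constraints, without a definiteness constraint.

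Let $W$ be any linear space of traceless symmetric $p\times p$ matrices, and let $L=\mathbb RI+W$. For $S\succ0$ define
$$R_S=\operatorname*{arg\,min}_{R\in I+W}\operatorname{tr}(SR^2).$$
Write $K\circ A=KA+AK$. The minimizer is unique and continuous in $S$, and it is characterized by
$$\operatorname{tr}\{S(R_S\circ A)\}=0\quad\text{for all }A\in W.\tag{2}$$
We shall often use the following form of Lyapunov's argument.

**Lemma 1.** *Let $K\succeq0$, and let $A$ be symmetric with $K\circ A\succeq0$. Then the range of $K$ is $A$-invariant, $A\succeq0$ on this range, and $\ker A$ is $K$-invariant.*

*Proof.* If $Kx=0$ or $Ax=0$, then $x^T(K\circ A)x=0$, so $(K\circ A)x=0$. This gives both invariance statements. If $x\ne0$ lies in the range of $K$ and $Ax=ax$, then $2a\,x^TKx\ge0$, so $a\ge0$. ∎

### 2.2 SERIES–PARALLEL SPACES

A space $W$ of traceless symmetric matrices is *basic* if one of the following holds.

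* **(B1)** $L$ is closed under squaring, that is, $L$ is a Jordan algebra.
* **(B2)** $W$ is closed under cubing, that is, $W$ is a Jordan triple system.
* **(B3)** $W=H\mathcal J$, where $\mathcal J$ is a Jordan algebra of symmetric matrices containing $I$, and $H$ is a symmetric matrix that commutes with $\mathcal J$ and has exactly two distinct eigenvalues, of opposite signs.

Let $\mathbb R^p=U_1\oplus U_2$ be an orthogonal decomposition with dimensions $p_1,p_2\ge1$. The $U_i$ need not be coordinate subspaces. Given spaces $W_i$ of traceless symmetric operators on $U_i$, their *series* and *parallel* compositions are, respectively,
$$W_1\oplus W_2\qquad\text{and}\qquad (W_1\oplus W_2)+\mathbb R\,(p_1^{-1}I\oplus-p_2^{-1}I).$$
In the parallel case $L=L_1\oplus L_2$. We call $W$ *series–parallel* if it is obtained from basic spaces by finitely many compositions.

**Theorem 1.** *For any linear space $W$ of traceless real symmetric matrices, the following are equivalent:*

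1. *$R_S\succ0$ for every $S\succ0$;*
2. *$R_S\succeq0$ for every $S\succ0$;*
3. *$W$ is series–parallel.*

*Proof.* Clearly 1 implies 2. The Appendix shows that 2 implies 3. Here we show that 3 implies 1.

For a composition, only the diagonal blocks $S_1,S_2$ of $S$ matter. Let $R_i$ be the minimizer for $(W_i,S_i)$. In the series case $R_S=R_1\oplus R_2$. In the parallel case, minimizing first with the traces of the two blocks fixed gives
$$R_S=t_1R_1\oplus t_2R_2,\qquad t_i\propto p_i/\operatorname{tr}(S_iR_i^2),\qquad p_1t_1+p_2t_2=p.$$
Hence *a composition has property 1, or property 2, if and only if both parts have it.*

Now let $W$ be basic, and suppose that $R=R_S$ has an eigenvalue $\le0$. We find $A\in W$ commuting with $R$ such that $RA\succeq0$ and $RA\ne0$. This contradicts (2).

In case (B1), let $P\in L$ be the spectral projection of $R$ for its nonpositive eigenvalues. As $\operatorname{tr}R=p$, we have $P\ne I$. Take $A=(I-P)/\operatorname{tr}(I-P)-P/\operatorname{tr}P$.

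In case (B2), $B=R-I$ has an eigenvalue $-\mu\le-1$. Polarization gives $B^2X+BXB+XB^2\in W$ for $X\in W$, so all odd polynomials in $B$ lie in $W$. Take $A=P_\mu-P_{-\mu}$, where $P_{\pm\mu}$ projects onto $\ker(B\mp\mu I)$. Then $RA=(\mu+1)P_\mu+(\mu-1)P_{-\mu}$, and $P_\mu\neq0$ because $A$ is traceless.

In case (B3), write $R=I+HX$. There are joint eigenvalues $h,x$ of $H,X$ with $1+hx\le0$. Let $P\in\mathcal J$ project onto $\ker(X-xI)$, and take $A=-hHP$. On the part of the range of $P$ where $H=h$, we have $A\prec0$ and $R\preceq0$. On the remaining part, both $A$ and $R$ are positive definite. That part is nonzero because $A$ is traceless. ∎

### 2.3 ESTIMATION OF RCON AND RCOR MODELS

Let $\mathcal E=\{E_1,\dots,E_l\}$ be a colouring of the edges of a graph $G$. Let $T^{E_s}$ be the adjacency matrix of the class $E_s$, and let $W_{\mathcal E}$ be the span of these matrices. In an RCOR model, $R$ ranges over $I+W_{\mathcal E}$, and $\sigma$ is constant on each vertex class. With one vertex class, the RCON and RCOR models coincide.

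**Theorem 2.**

*(a) If $W_{\mathcal E}$ is series–parallel, then for every vertex colouring and every $C\succ0$, every stationary point of the RCOR composite likelihood is positive definite.*

*(b) If $W_{\mathcal E}$ is not series–parallel, then the composite likelihood estimate with one vertex class has a negative eigenvalue on a nonempty open set of matrices $C\succ0$.*

*(c) If $W_{\mathcal E}$ is series–parallel, then every connected component of $G$ with at least two vertices has a disconnected complement. In particular, every component has diameter at most two.*

*Proof.* By (1), a stationary point satisfies $R=R_S$. With one vertex class, $S$ is a multiple of $C$, so $R=R_C$. Parts (a) and (b) follow from Theorem 1 and continuity.

For (c), let $W_1$ consist of the restrictions of the matrices in $W_{\mathcal E}$ to one component. Take $S=S_1\oplus\varepsilon I$, with $S_1\succ0$ on that component. As $\varepsilon\to0$, the corresponding block of $R_S$ tends to the minimizer for $(W_1,S_1)$. Thus $W_1$ has property 2, and hence property 1.

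Let $T\in W_1$ be the adjacency matrix of the component. By the Perron–Frobenius theorem, $K=I-T/\lambda_{\max}(T)$ is positive semidefinite, with kernel spanned by a positive vector $u$. Since $K$ is singular, it is not of the form $R_{S_1}$. By (2), no positive definite matrix is orthogonal to the subspace $K\circ W_1$. By separation, this subspace contains a nonzero $K\circ A\succeq0$.

Lemma 1 gives $A=A'-cuu^T$ with $A'\succeq0$ and $A'u=0$. Here $c>0$, since $A$ is nonzero and traceless. As $A$ has zero diagonal, $A'_{ij}=cu_iu_j\,y_i^Ty_j$ for some unit vectors $y_i$. If $i$ and $j$ are not adjacent, then $A_{ij}=0$, so $y_i=y_j$. A connected complement would make all the $y_i$ equal and force $A=0$. ∎

When $n\ge p$, the failure in (b) has positive probability under every nonsingular normal distribution. By (c), no edge colouring can prevent it on a connected graph of diameter at least three.

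Theorem 1 also applies to score matching, with no restriction on the vertex classes.

**Corollary 1.** *Let $L$ be a linear space of symmetric matrices containing $I$, for example any RCON model. The score matching estimate*
$$\operatorname*{arg\,min}_{\theta\in L}\ \tfrac12\operatorname{tr}(C\theta^2)-\operatorname{tr}\theta$$
*is positive definite for every $C\succ0$ if and only if the traceless part of $L$ is series–parallel.*

*Proof.* Minimizing first with $\operatorname{tr}\theta$ fixed shows that the estimate is $pR_C/\operatorname{tr}(CR_C^2)$. ∎

### 2.4 ESTIMATION WITHOUT SYMMETRY CONSTRAINTS

Now let each vertex and each edge form its own class. The $j$th summand of (1) is a function of the $j$th column of $\theta$. It has a positive definite Hessian and compact sublevel sets on $\{\theta_{jj}>0\}$. The estimate $\hat\theta$ is therefore unique and smooth in $C$.

Put $M=\sigma\theta C$. Differentiating along the edge coordinates and along the rescalings of single variables shows that $\hat\theta$ is characterized by
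$$M_{ij}+M_{ji}=0\ \text{ for each edge }ij,\qquad(\theta M)_{jj}=1\ \text{ for each vertex }j.\tag{3}$$

**Theorem 3.** *In the uncoloured model on $G$, the estimate $\hat\theta$ is positive definite for every $C\succ0$ if and only if each connected component of $G$ is complete or complete bipartite. Otherwise it has a negative eigenvalue on a nonempty open set of matrices $C\succ0$.*

*Proof.* The objective separates over components. On a complete graph, $C^{-1}$ solves (3). On a complete bipartite graph, $W_{\mathcal E}$ is closed under cubing, and Theorem 2(a) applies.

Any other connected graph contains one of three induced subgraphs on four vertices: the path, the paw (a triangle with a pendant edge), or the diamond ($K_4$ minus an edge). Indeed, if it has a triangle, take a maximal clique containing that triangle and an outside vertex adjacent to the clique. They contain a paw or a diamond. If it has no triangle and no induced four-vertex path, it has no odd cycle and has diameter at most two, so it is complete bipartite.

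Section 3 gives a matrix $C\succ0$ for each of the three graphs. For the path, $\hat\theta$ is indefinite. For the paw and the diamond, it is positive semidefinite of corank one. We show that $C\mapsto\hat\theta$ is a submersion at such a point. Its image then contains the indefinite matrix $\hat\theta-\varepsilon I$ for small $\varepsilon>0$.

Rescale the variables so that $\theta=\hat\theta$ has unit diagonal. The data enter (1) through $\operatorname{tr}(C\theta\sigma\theta)$. By the implicit function theorem, it suffices to show that the derivative of $\theta\mapsto\theta\sigma\theta$ is injective on the model space. Suppose it vanishes in a direction $A$ with diagonal part $\Delta$, so that
$$\theta\circ A=\theta\Delta\theta.$$
Stationarity gives $\operatorname{tr}\Delta=0$. If the unit vector $u$ spans $\ker\theta$, then $\theta Au=0$, so $Au=cu$ for some $c$. Multiplying the display by the pseudo-inverse of $\theta$ and taking traces gives $2(\operatorname{tr}\Delta-c)=\operatorname{tr}\Delta$. Thus $Au=0$.

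With $d=\max_j|\Delta_{jj}|$, we have
$$\theta\circ(d\theta/2\pm A)=\theta(dI\pm\Delta)\theta\succeq0.$$
Lemma 1 yields $d\theta/2\pm A\succeq0$. The diagonal entries give $d\le d/2$, so $d=0$ and $A=0$.

Each of the three graphs thus has an indefinite estimate $\theta_1$ at some $C_1\succ0$. If it is an induced subgraph of $G$, then $\theta_1\oplus I$ solves (3) for $C_1\oplus I$. Continuity gives the open set. ∎

## 3. EXAMPLES

The three examples used in Theorem 3 follow. In each, (3) can be checked by multiplication.

For the path with edges $12,23,34$,
$$C=\begin{pmatrix}22&-15&16&-20\\-15&16&-8&16\\16&-8&16&-15\\-20&16&-15&22\end{pmatrix},\qquad
\hat\theta=\frac1{12}\begin{pmatrix}2&2&0&0\\2&2&-1&0\\0&-1&2&2\\0&0&2&2\end{pmatrix}.$$
The leading principal minors of $C$ are $22,127,368,705$. The quadratic form of $\hat\theta$ is negative at $(2,-2,-1,0)$.

For the paw with edges $12,23,24,34$,
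$$C=\begin{pmatrix}46&-24&-3&-3\\-24&28&-11&-11\\-3&-11&13&8\\-3&-11&8&13\end{pmatrix},\qquad
\hat\theta=\frac1{18}\begin{pmatrix}1&1&0&0\\1&2&1&1\\0&1&3&-1\\0&1&-1&3\end{pmatrix}.$$
The leading principal minors are $46,712,1854,740$ for $C$, and $1,1,2,0$ for $18\hat\theta$.

For the diamond with missing edge $12$,
$$C=\begin{pmatrix}18&-1&-5&-5\\-1&18&-5&-5\\-5&-5&4&2\\-5&-5&2&4\end{pmatrix},\qquad
\hat\theta=\frac16\begin{pmatrix}1&0&1&1\\0&1&1&1\\1&1&3&1\\1&1&1&3\end{pmatrix}.$$
The leading principal minors are $18,323,342,76$ for $C$, and $1,1,1,0$ for $6\hat\theta$.

All three basic types arise from edge colourings. A complete graph coloured by the orbits of a transitive permutation group has type (B1). A complete bipartite graph with distinct edge colours has type (B2). For type (B3), take $r\ge2$ exchangeable units with $q$ measurements each. Join the measurements of different units, and colour each edge by its unordered pair of measurement labels. Then $W_{\mathcal E}=(\mathbf1\mathbf1^T-I_r)\otimes\mathrm{Sym}(q)$.

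For a composition, take the stationary model on $\mathbb Z_{rs}$ with one edge colour for each lag $\pm k$ not divisible by $r$. A symmetric circulant matrix belongs to $W_{\mathcal E}$ exactly when its eigenvalues sum to zero over each class of frequencies modulo $s$. Grouping each class with its negative exhibits $W_{\mathcal E}$ as a series composition of spaces of type (B1).

## 4. CONCLUSION

We have determined when the composite likelihood estimate is always positive definite for two families: models with one vertex class and any edge colouring, and models without symmetry. For score matching, the classification covers all linear concentration models containing the identity. The results concern unpenalized estimates, such as those refitted after model selection, and nonsingular sample covariance matrices. For the composite likelihood of general coloured models with several vertex classes, we have only the sufficient condition for RCOR models in Theorem 2(a). It is not necessary. The uncoloured triangle always gives $\hat\theta=C^{-1}$, although its edge space is neither basic nor a composition.

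## APPENDIX

We prove that 2 implies 3 in Theorem 1. Call $W$ *safe* if it has property 2. We first show that the polynomials in a generic element of a safe space cut out a safe commutative subspace. We then describe such subspaces and recover $W$ from them.

Let $\mathcal K=\{K\in I+W:K\succeq0\}$. This set is convex, and it is compact because its elements have trace $p$. For a subspace $Y\subseteq\mathbb R^p$, let $L_Y$ and $W_Y$ consist of the elements of $L$ and $W$ whose range lies in $Y$.

### A.1 A criterion for safety

**Lemma 2.** *(a) If $W$ is safe, $L_Y\not\subseteq W$ and $A\in W_Y$, then some $K\in\mathcal K\cap L_Y$ satisfies $K\circ A\succeq0$.*

*(b) If for every $A\in W$ some $K\in\mathcal K$ satisfies $K\circ A\succeq0$, then $W$ is safe.*

*Proof.* (a) Fix $K_0\in(I+W)\cap L_Y$ and $S\succ0$, and let $\Pi$ project onto $Y^\perp$. The matrices $R_t=R_{S+t\Pi}$ lie in $\mathcal K$ and satisfy $t\operatorname{tr}(\Pi R_t^2)\le\operatorname{tr}(SK_0^2)$. They therefore have a limit point $K\in\mathcal K\cap L_Y$ as $t\to\infty$. Since $\Pi A=0$, equation (2) gives $\operatorname{tr}\{S(K\circ A)\}=0$. By continuity,
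$$\max_{K\in\mathcal K\cap L_Y}\operatorname{tr}\{S(K\circ A)\}\ge0$$
for all $S\succeq0$ of trace one. The minimax theorem gives a single $K$ that works for all these $S$.

(b) Use the inner product $\langle X,Z\rangle=\operatorname{tr}\{S(X\circ Z)\}$. Suppose $R_S\notin\mathcal K$. Let $K_0$ be its nearest point in $\mathcal K$, and put $A=R_S-K_0\in W$. By (2), $\langle K,A\rangle=\langle K-R_S,A\rangle<0$ for all $K\in\mathcal K$, contrary to the hypothesis. ∎

**Lemma 3.** *Let $W$ be safe. Suppose that $F\in\mathcal K$ has range $Y$ and that $L_Y=\mathbb RF$. Then every element of $W$ leaving $Y$ invariant commutes with $F$.*

*Proof.* Let $W'$ be the space of these elements, and put $U=Y^\perp$. Restriction to $U$ is injective on $W'$, since $W_Y=0$. The closed cone $\Gamma=\{A\in W':A|_U\preceq0\}$ is therefore pointed. It contains $F-I$ in its interior, so its extreme rays span $W'$. It suffices to treat a generator $A$ of an extreme ray.

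Let $U_1$ be the range of $A|_U$, and put $Y'=Y\oplus U_1$. Any $A'\in W'$ with range in $Y'$ is a multiple of $A$, because $A\pm\varepsilon A'\in\Gamma$ for small $\varepsilon$.

Apply Lemma 2(a) to $Y'$ and $A$. Since $A\prec0$ on $U_1$, Lemma 1 shows that the resulting matrix has range in $Y$. It thus equals $F$, and so $A\succeq0$ on $Y$. Write $Y=Y_0\oplus Y_+$ for the kernel and range of $A|_Y$. As $A$ is nonzero and traceless, $Y_+\neq0$.

Next apply Lemma 2(a) to $Y'$ and $-A$, obtaining $K$. By Lemma 1, the range of $K$ lies in $Y_0\oplus U_1$, and $K$ preserves the range $Y_+\oplus U_1$ of $A$. Hence $K$ vanishes on $Y_+$ and preserves $U_1$, and therefore it preserves $U$.

Now $F-K$ belongs to $W'$ and has range in $Y'$, so $F-K=tA$ for some $t$. Thus $F=tA$ on $Y_+$, while $A=0$ on $Y_0$ and $F=0$ on $U$. All three subspaces are invariant under both matrices, so $A$ and $F$ commute. ∎

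### A.2 Reduction to commuting matrices

Let $N$ be the largest number of distinct eigenvalues of an element of $W$. Call the elements attaining it *regular*. They form the complement of a proper algebraic subset of $W$. For regular $B$, write
$$B=\sum_{i=1}^N\lambda_i(B)P_i(B),\qquad\lambda_1(B)<\dots<\lambda_N(B).$$
The eigenvalues and eigenprojections are locally analytic in $B$, and the ranks $m_i$ of the $P_i$ are locally constant. Let $Y_J(B)$ be the sum of the eigenspaces indexed by $J\subseteq\{1,\dots,N\}$.

Differentiating $BP_i=\lambda_iP_i$ and multiplying on the left by $P_i$ gives
$$P_iAP_i\in\mathbb RP_i\quad\text{for all }A\in L.\tag{4}$$
Thus the kernel of a positive semidefinite $K\in L$ either contains a given eigenspace of $B$ or meets it trivially. In particular, *if the range of such a $K$ is $B$-invariant, it equals some $Y_J(B)$.*

By upper semicontinuity, there is a nonempty connected open set $O\subseteq W$ of regular elements on which all the dimensions of $L_{Y_J(B)}$ and $W_{Y_J(B)}$ are constant.

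**Lemma 4.** *If $W$ is safe and $B\in O$, then $W(B)=W\cap\operatorname{span}\{P_1(B),\dots,P_N(B)\}$ is safe.*

*Proof.* Let $J$ be minimal subject to $L_{Y_J(B)}\not\subseteq W$, and put $Y=Y_J(B)$. Lemma 2(a) gives some $F\in\mathcal K\cap L_Y$. We show that $F\in I+W(B)$.

Suppose first that $W_Y\ne0$. Adding a large element of $W_Y$ to $F-I$ gives $Z\in W$ that equals $-I$ on $Y^\perp$ and has a negative eigenvalue on $Y$. Put $B_t=B+tZ$. By Rellich's theorem (Kato, 1976, Theorem II.6.1), the $N$ eigenprojections of $B_t$ continue analytically from $t=0$ to all real $t$. Let $Y_{J'}(t)$ denote the corresponding sums of eigenspaces. We have $Y_J(t)=Y$ for small $t$, and hence for all $t$.

The dimensions of $L_{Y_{J'}(t)}$ and $W_{Y_{J'}(t)}$ are nullities of analytic families of linear maps. They are therefore constant outside a discrete set of $t$. These constants equal the values at $t=0$, because $B\in O$.

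Take a large $t$ outside that discrete set, with $B_t$ regular. Then $B_t$ is negative definite on $Y^\perp$ and has a negative eigenvalue on $Y$. Lemma 2(a), applied to $\mathbb R^p$ and $B_t$, together with Lemma 1, gives an element of $\mathcal K$ whose range is a proper $B_t$-invariant subspace of $Y$. This range is $Y_{J'}(t)$ for some $J'\subsetneq J$. Comparing dimensions gives $L_{Y_{J'}(B)}\not\subseteq W$, contrary to minimality. Therefore $W_Y=0$ and $L_Y=\mathbb RF$.

Now apply the same two lemmas to $B+t(F-I)$ with $t$ large. The resulting element of $\mathcal K$ has range in $Y$, so it is $F$. Its range is invariant under $B+t(F-I)$, and hence under $B$. By minimality, this range is $Y$. Lemma 3 shows that $F$ commutes with $B$, and (4) then gives $F\in I+W(B)$.

Finally, let $A=\sum a_iP_i(B)\in W(B)$ have distinct coefficients, so that $A$ is regular. Lemmas 1 and 2(a) give a set $J$ with $L_{Y_J(B)}\not\subseteq W$ and $a_i\ge0$ on $J$. A minimal subset of $J$ yields $F\in I+W(B)$ with $F\succeq0$ and $F\circ A\succeq0$. Such $A$ are dense in $W(B)$, since $B\in W(B)$. By compactness, the conclusion extends to all $A\in W(B)$. Lemma 2(b) finishes the proof. ∎

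### A.3 The commutative case

Fix $m_1,\dots,m_N$, and give $\mathbb R^N$ the inner product $\langle a,b\rangle=\sum m_ia_ib_i$. Identify $a\in\mathbb R^N$ with the diagonal matrix in which $a_i$ is repeated $m_i$ times. For a subspace $\mathfrak w\subseteq\mathbf1^\perp$, put $\mathfrak a=\mathbb R\mathbf1+\mathfrak w$. A subspace *splits along $J$* if it is the direct sum of its parts supported on $J$ and on the complement of $J$, both index sets being nonempty.

We use two facts about the beta invariant of a matroid $\mathcal M$.

* **Crapo (1967).** The number $\beta(\mathcal M)$ is a nonnegative integer. If $\mathcal M$ has at least two elements, it is positive exactly when $\mathcal M$ is connected. If $e$ is neither a loop nor a coloop, then $\beta(\mathcal M)=\beta(\mathcal M\setminus e)+\beta(\mathcal M/e)$.
* **Zaslavsky (1975).** Let $\mathcal M$ be the matroid of nonzero linear forms $f_0,\dots,f_N$ spanning the dual of a real vector space. The hyperplanes $f_i=0$, $i\ge1$, cut the affine space $f_0=1$ into regions, of which exactly $\beta(\mathcal M)$ are bounded.

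**Lemma 5.** *If $\mathfrak w$ is safe, the coordinate hyperplanes leave exactly one bounded region in $\mathbf1+\mathfrak w$. If also $N\ge2$, then $\mathfrak a$ or $\mathfrak w$ splits. For given $m_1,\dots,m_N$, there are only finitely many safe subspaces $\mathfrak w$.*

*Proof.* The positive region is bounded. In any bounded region, a maximizer $x$ of $\prod|x_i|$ satisfies $\sum a_i/x_i=0$ for all $a\in\mathfrak w$. By (2), $x=R_S$ for the diagonal matrix $S$ with entries $1/(m_ix_i^2)$. Safety forces $x>0$, which proves the first claim.

On $\mathfrak a$, take the coordinate forms and $f_0(a)=\langle a,\mathbf1\rangle/p$. Their matroid has $\beta=1$, and $f_0$ is neither a loop nor a coloop. So, for $N\ge2$, deleting or contracting $f_0$ gives a disconnected matroid. These two matroids are those of the coordinate forms on $\mathfrak a$ and on $\mathfrak w$. This proves the second claim.

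Consequently $\mathfrak w$ is a parallel or series composition of two safe spaces on complementary index sets. Finiteness follows by induction on $N$. ∎

Return to a safe space $W$. For $B\in O$, the space $\{a:\sum a_iP_i(B)\in W\}$ is the kernel of a linear map depending continuously on $B$. It varies continuously near a point where its dimension is least. By Lemmas 4 and 5, it takes only finitely many values. After shrinking $O$, it is therefore a fixed safe space $\mathfrak w$:
$$\lambda(B')\in\mathfrak w\quad\text{and}\quad\sum_ia_iP_i(B')\in W\qquad\text{for all }B'\in O,\ a\in\mathfrak w.\tag{5}$$

### A.4 Reflections

Fix $B\in O$, and write $\lambda=\lambda(B)$ and $P_i=P_i(B)$. Call distinct indices $i,j$ *linked* if $P_iWP_j\ne0$. The next lemma is modelled on the Weyl reflections of a symmetric space.

**Lemma 6.** *If $i$ and $j$ are linked, then the orthogonal reflection of $\mathfrak w$ in the hyperplane $\mathfrak h=\{a\in\mathfrak w:a_i=a_j\}$ is induced by an involution $\tau$ of the indices that preserves the $m_k$.*

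*Proof.* Write $k\sim l$ if $a_k=a_l$ throughout $\mathfrak h$. Differentiating (5) shows that, for each $a\in\mathfrak w$, the self-adjoint map
$$\Phi_a(A)=\sum_{k\ne l}\frac{a_k-a_l}{\lambda_k-\lambda_l}P_kAP_l$$
preserves $W$. So does the orthogonal projection onto its kernel. For generic $a\in\mathfrak h$, this projection keeps exactly the blocks with $k\sim l$. Apply it, and then $\Phi_\lambda$, to an element with a nonzero $(i,j)$ block. We obtain $A\in W$ whose only nonzero blocks have $k\sim l$ and $k\ne l$. Normalize it so that $\operatorname{tr}A^2=1$.

Let $\delta\in\mathfrak w$ be a unit normal to $\mathfrak h$. Write $\lambda=h+c\delta$ with $h\in\mathfrak h$; here $c\ne0$ because $\lambda_i\neq\lambda_j$. For each equivalence class $\kappa$, the matrix $B+tA$ preserves $Y_\kappa(B)$ and has constant trace on it. Hence $\lambda(B+tA)-\lambda$ is orthogonal to $\mathfrak h$ for small $t$. By (5),
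$$\lambda(B+tA)=h+f(t)\delta$$
for a scalar function $f$.

Put $D=\sum\delta_kP_k$. On $Y_\kappa(B)$, the eigenvalues of $cD+tA$ are $f(t)\delta_k$, $k\in\kappa$, with multiplicities $m_k$. Taking the trace of the square over all classes gives $f(t)^2=c^2+t^2$. For odd $r$, it follows that
$$\operatorname{tr}\big\{(cD+tA)^r|_{Y_\kappa(B)}\big\}=\pm(c^2+t^2)^{r/2}\sum_{k\in\kappa}m_k\delta_k^r.$$
The left side is a polynomial in $t$, so the sum on the right vanishes.

Thus the numbers $\delta_k$, $k\in\kappa$, counted with multiplicities $m_k$, are symmetric about zero. They are distinct, because the $\lambda_k$ are. Define $\tau(k)$ by $\tau(k)\sim k$ and $\delta_{\tau(k)}=-\delta_k$. This involution preserves multiplicities, fixes $\mathfrak h$ pointwise and negates $\delta$. ∎

Every subspace of $\mathbb R^N$ has a unique finest decomposition into summands supported on disjoint index sets. We call these index sets its *components*. Suppose a coordinate permutation $\tau$ acts on the subspace as a reflection with normal $\delta$. Then:

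**(R)** *Either $\delta$ is supported in one component, or $\tau$ exchanges two components with one-dimensional summands and $\delta$ is supported on their union.*

Indeed, $\tau$ permutes the summands. If it moves a nonzero summand, the rank-one map $1-\tau$ is injective on that summand, which gives the second alternative. Otherwise the one-dimensional $(-1)$-eigenspace lies in a single summand.

The permutation in Lemma 6 fixes $\mathbf1$, so it also acts on $\mathfrak a$ as a reflection with normal $\delta$. On both $\mathfrak w$ and $\mathfrak a$, the form $a_i-a_j$ is a nonzero multiple of $\langle\delta,a\rangle$.

### A.5 Completion of the proof

We use induction on $p$. If $N=1$, then $W=0$ is basic. Assume $N\ge2$.

Call an index set $J$ *closed* if no index in $J$ is linked to an index outside $J$. Then $Q=\sum_{i\in J}P_i$ commutes with $W$, and hence $Q=\sum_{i\in J}P_i(B')$ for $B'$ near $B$.

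If $\mathfrak w$ splits along a closed set, (5) gives $QB'\in W$ for these $B'$. Thus $QW\subseteq W$, and $W$ is a series composition. If $\mathfrak a$ splits along a closed set, then likewise $QL\subseteq L$, and $W$ is a parallel composition. In either case the parts are safe, and induction applies. We may therefore assume that *neither space splits along a closed set*. By Lemma 5, at least one of them splits.

**Case 1: $\mathfrak a$ splits.** Each summand of $\mathfrak a$ contains the indicator vector of its component. Since $\lambda$ has distinct entries, a one-dimensional summand has a single index.

If indices in different components are linked, then $\delta$ is nonzero on both components. By (R), both are singletons. A component with several indices would therefore be closed, which we have excluded. Hence $\mathfrak a=\mathbb R^N$. By (5), $B'^2\in L$ for all $B'\in O$. This polynomial condition extends to all of $W$, so (B1) holds.

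**Case 2: $\mathfrak w$ splits.** At most one coordinate vanishes identically on $\mathfrak w$; call its index *null*. Every summand $\mathfrak w_g$ is safe. A one-dimensional summand is spanned by a vector with distinct nonzero entries, so the count of bounded regions in Lemma 5 shows that it has exactly two indices. Call such a component a *pair*. Call it *balanced* if its two multiplicities agree. We examine three kinds of links between indices $i$ and $j$.

*(i) The indices lie in different components, and neither is null.* By (R), both components are pairs, and $\tau$ exchanges them. There is a vector in $\mathfrak h$ supported on the two pairs with $a_i=a_j=1$. Its other two entries are negative. As $\tau$ fixes this vector, $\tau(i)=j$. Thus $m_i=m_j$, and the other two multiplicities also agree.

*(ii) The indices form a pair.* Then $\delta$ spans its summand, and $\tau$ exchanges $i$ and $j$. The pair is balanced.

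*(iii) The index $j$ is null.* Let $g$ be the component of $i$. Here $\mathfrak h=\{a\in\mathfrak w:a_i=0\}$, so $\delta\in\mathfrak w_g$, and $\tau$ acts as a reflection on $\mathfrak a_g=\mathbb R\mathbf1_g+\mathfrak w_g$. Since $\mathfrak w_g$ does not split, Lemma 5 shows that $\mathfrak a_g$ does.

Suppose $\delta$ were supported in one component of $\mathfrak a_g$. As $\delta\perp\mathbf1_g$, it would be orthogonal to the indicators of all these components. But some combination of the indicators lies in $\mathfrak w_g$ and has $a_i\ne0$, a contradiction.

By (R), $\delta$ is therefore a multiple of $e_k-e_l$ for two indices with $m_k=m_l$. Since $\delta_i\ne0$, one of them is $i$. Every element of $\mathfrak h$ then vanishes at both $k$ and $l$. As $\mathfrak w=\mathbb R\delta\oplus\mathfrak h$, we get $g=\{k,l\}$, a balanced pair.

By (i)–(iii), each of the following unions of components is closed:

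* any single component whose summand has dimension at least two;
* the union of all balanced pairs and the null index, if there is one;
* for fixed $m<m'$, the union of all pairs with multiplicities $m,m'$.

The space $\mathfrak w$ splits, but not along a closed set. So one set of the second or third kind contains all the indices.

If it is of the second kind, $\mathfrak w$ is closed under coordinatewise cubing. By (5), $B'^3\in W$ for all $B'\in O$, and hence for all $B'\in W$. This is (B2).

If it is of the third kind, (i) and (ii) show that the indices of multiplicity $m$ form a closed set. Let $Q$ be its projection, and put $H=Q/m-(I-Q)/m'$. This matrix commutes with $W$, and it belongs to $W$ by (5). For $B'$ near $B$,
$$H^{-1}B'=\sum_gx_gQ_g(B'),$$
where the $x_g$ are scalars and $Q_g(B')$ is the sum of the two eigenprojections of the pair $g$. By (5), each $HQ_g(B')$ lies in $W$, so $H(H^{-1}B')^2\in W$. This polynomial condition again extends to all of $W$. Hence $\mathcal J=H^{-1}W$ contains $I$ and is closed under squaring, which is (B3). ∎
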